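\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Threshold for Gaussian Kernel Ridge Regression with Fast Matrix-Vector Multiplication, Assuming Sparse Linear Systems Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows how far fast matrix-vector multiplication and preconditioning can take Gaussian kernel ridge regression. Consider $n$ points in a ball of radius $\rho\in[1,\infty]$ in $\R^d$, a ridge parameter of at least $2^{-L}$ and an accuracy of $2^{-L}$, where $L\ge\log n$. Let $R=\binom{d+p}{d}$ with $p=\lceil L/\log(2+L/\rho^2)\rceil$. Every such problem can be solved in $nR^{O(1)}$ bit operations. Conversely, if $d$ and $L/\log n$ exceed a large constant and $R$ exceeds a large power of $n$, the problem is as hard as a general polynomially conditioned sparse linear system with $n^{1-\eps}$ nonzeros, even on datasets whose Gauss transform takes $O(n)$ operations. Unless all such systems can be solved in almost linear time, this locates the dimension at which almost linear time ends. It is of order $\log n$ for an inverse polynomial ridge, $(\log n)^{1+o(1)}$ if the data also lie in the unit ball, and of order $\log n/\log\log n$ for an inverse quasi-polynomial ridge. Under the same assumption, in fixed dimension the cost per point is $L^{\Theta(d)}$.
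\end{abstract}

\section{Introduction}
Kernel ridge regression (KRR) fits a function to points $x_1,\dots,x_n\in\R^d$ with labels $y_1,\dots,y_n$. After rescaling the data, the Gaussian kernel is $k(x,x')=e^{-\|x-x'\|^2/2}$. For a ridge parameter $\beta>0$, the estimator is $f_\alpha=\sum_j\alpha_jk(x_j,\cdot)$, where
\begin{equation}\label{eq:krr}
K_\beta\alpha=y,\qquad K_\beta=K+\beta I,\qquad K_{ij}=k(x_i,x_j).
\end{equation}
An iterative solver for Eq.~\ref{eq:krr} needs a fast matrix-vector multiplication (MVM) to make each step cheap, and a preconditioner to make the steps few.

Shabat, Choshen, Ben Or and Carmel \cite{shabat} obtain both from the fast Gauss transform, by building a Nystr\"om preconditioner that the transform can apply. Their method is aimed at a running time linear in $n$. Two of its costs grow quickly with the dimension: the transform itself, and the rank of the preconditioner, for which their bound on a fixed box grows like $\log^{d/2}(n/\beta)$. They observe that the transform is a black box and may be replaced by a better one.

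Suppose that the best possible transform is available, so that an MVM takes $O(n)$ operations in any dimension. For which dimensions, radii and ridge parameters can some preconditioner then give a solver that runs in almost linear time, meaning $n^{1+o(1)}$? We answer this under the assumption that general sparse linear systems have no almost linear solver.

\subsection{Related work}
Low rank preconditioners for KRR are studied in \cite{avron,shabat,diaz}. Fast Gauss transforms \cite{gs,yang} and explicit Taylor features \cite{cks} handle low dimensional data. Product structure gives fast MVM on incomplete grids in high dimension, see for example \cite{hojlund}.

The closest lower bounds assume the Strong Exponential Time Hypothesis. Backurs, Indyk and Schmidt \cite{bis} show that Gaussian KRR needs almost quadratic time for $d=\omega(\log n)$ and accuracy $\exp(-\omega(\log^2n))$. Alman, Chu, Schild and Song \cite{acss} prove hardness of MVM and of Laplacian systems for many kernels, and relate the two tasks. Aggarwal and Alman \cite{aa} find the optimal degree for approximating the exponential, and use it to locate the transition between easy and hard Gaussian sums. These bounds encode nearest neighbor problems in the kernel entries, so that summing the kernel is already hard. They do not address datasets with a fast MVM.

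A different line of work, begun by Kyng and Zhang \cite{kz}, shows that certain structured linear systems are as hard as all sparse ones. Later examples include Laplacians of simplicial complexes \cite{ding} and Maxwell's equations \cite{augenstein}. We adopt their hardness assumption. In those problems the matrix is sparse and its pattern or coefficients can be designed. Here the matrix is dense, the kernel is fixed, and only the points can be chosen.

Our construction uses three known ideas. Gaussian interpolation behaves like polynomial interpolation at small scales \cite{dbr,df}. Permutations can be routed on a mesh one digit at a time \cite{benes,ab}. Linear systems can be reduced to equations with few terms and unit coefficients \cite{kz}. Our upper bound uses the additive Schwarz method \cite{tw}, a variant of which was applied to Gaussian interpolation in \cite{yokota}.

\subsection{Contributions}
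Let $\rho$ be the radius of the data, and let $L$ be the number of bits in the ridge parameter and in the accuracy. We show that the complexity is governed by one number,
\begin{equation}\label{eq:R}
R=R(d,L,\rho)=\binom{d+p}{d},\qquad p=\left\lceil\frac{L}{\log(2+L/\rho^2)}\right\rceil ,
\end{equation}
the number of monomials of degree at most $p$ in $d$ variables.

The main result, Theorem~\ref{th:main}, is a reduction. If $d$ and $L/\log n$ exceed a large constant and $R$ exceeds a large power of $n$, then every polynomially conditioned sparse system of nearly the same size can be written as a KRR problem with these parameters and with an $O(n)$ Gauss transform. Even a predictor whose objective value is within a polynomial factor of the optimum solves the system. Theorem~\ref{th:upper} gives the matching upper bound $nR^{O(1)}$ for all datasets. It is classical when $\rho^2\le L$, and we extend it to every radius.

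Table~\ref{tab} lists three consequences. In addition, in fixed dimension no almost linear algorithm can have a cost of $L^{o(d)}$ per point. Thus an exponent proportional to $d$, as in the rank bound of \cite{shabat}, cannot be avoided by a better transform or by a better preconditioner. The reduction and the upper bound are unconditional. The lower bounds depend on the assumption about sparse systems.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Precision $L$ & Radius & Almost linear time & Hard, for every $\delta>0$\\
\midrule
$O(\log n)$ & any & $d=o(\log n)$ & $d=\lceil\delta\log n\rceil$, $\rho^2=\log n$\\
$O(\log n)$ & $\rho=1$ & $d\le(\log n)^{1+o(1)}$ & $d=\lceil(\log n)^{1+\delta}\rceil$\\
$(\log n)^{O(1)}$ & any & $d=o(\log n/\log\log n)$ & $d=\lceil\delta\log n/\log\log n\rceil$, $\rho=1$\\
\bottomrule
\end{tabular}
\caption{Thresholds (Corollary~\ref{cor:threshold}). Each row allows all constants in its first column. The constant used by the hard instances depends on $\delta$.}
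\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Notation}
Logarithms are to base $2$, $\N=\{0,1,\dots\}$ and $[q]=\{0,\dots,q-1\}$. For $x,t\in\N^D$ we write $|x|=\sum_ix_i$, $x!=\prod_ix_i!$ and $\binom xt=\prod_i\binom{x_i}{t_i}$, and $t\le x$ is meant entrywise. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_A^2=v^TAv$. The order on symmetric matrices is written $\preceq$. Algorithms may be randomized.

\subsection{The two problems}
\begin{definition}
Let $n\ge2$, $L\ge\log n$ and $1\le\rho\le\infty$. An instance with parameters $(n,d,L,\rho)$ consists of $n$ points of norm at most $\rho$ in $\R^d$ (repetitions are allowed), labels in $[-1,1]$, and $\beta\in[2^{-L},1]$, all given as binary fractions with at most $L$ bits. A solution is a vector $\hat\alpha$ with $\|\hat\alpha-K_\beta^{-1}y\|\le2^{-L}$.
\end{definition}

\begin{definition}
A nonsingular integer system $A\bar v=\bar b$ with $N$ nonzeros is $\gamma$-bounded if $\|A^{-1}\|$ and the absolute values of all entries of $A$ and $\bar b$ are at most $N^\gamma$. A solution is a vector within $N^{-\gamma}$ of $A^{-1}\bar b$ in each coordinate. Let $\sigma$ be the infimum of all $a$ such that, for every $\gamma$, these systems can be solved in $O(N^a)$ bit operations.
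\end{definition}
A recent algorithm of Kelner \cite{kelner} gives $\sigma\le2$, and we know of no smaller bound. Our hardness assumption is $\sigma>1$.

\subsection{The Gaussian function space}
The functions $e^{-\|z\|^2/2}z^\mu/\sqrt{\mu!}$, $\mu\in\N^d$, form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of $k$ \cite{shs}. We write $f\in\mathcal H$ as $f=e^{-\|z\|^2/2}\sum_lg_l$, with $g_l$ homogeneous of degree $l$. A polynomial is given the norm of its product with $e^{-\|z\|^2/2}$, so $\|z^\mu\|^2=\mu!$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gl}
|g_l(z)|\le\|f\|\,\|z\|^l/\sqrt{l!}.
\end{equation}
The estimator minimizes $\Psi(f)=\sum_i(f(x_i)-y_i)^2+\beta\|f\|^2$ over $\mathcal H$. Since $\Psi(f_\alpha)$ is quadratic in $\alpha$, with quadratic part $K^2+\beta K$,
\begin{equation}\label{eq:excess}
\Psi(f_{\hat\alpha})\le\min\Psi+2n^2\|\hat\alpha-K_\beta^{-1}y\|^2 .
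\end{equation}
For points in a ball of radius $\rho$, truncating the basis after degree $l\ge2e\rho^2$ gives an explicit factorization $\tilde K=FF^T$, where
\begin{equation}\label{eq:taylor}
F\text{ has }\tbinom{d+l}{d}\text{ columns and }|K_{ij}-\tilde K_{ij}|\le\sum_{l'>l}\rho^{2l'}/l'!\le(e\rho^2/l)^l .
\end{equation}

\subsection{Routing on a mesh}
\begin{lemma}[\cite{benes,ab}]\label{lem:benes}
Every permutation of $[q]^m$ is a composition of $2m-1$ permutations that change only the digits $1,2,\dots,m,\dots,2,1$, in this order. They can be found in $q^m(m\log q)^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Join the last $m-1$ digits of each element to the last $m-1$ digits of its image. This is a $q$-regular bipartite multigraph, and its edges can be properly colored with $q$ colors in nearly linear time \cite{cos}. Replace the first digit of each element by its color, recurse within each color, and then set the first digit to its final value.
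\end{proof}

\subsection{Preconditioned iteration}\label{sec:iter}
Call $Z$ a $\xi$-preconditioner if $\xi^{-1}K_\beta^{-1}\preceq Z\preceq K_\beta^{-1}$. The step $\alpha\leftarrow\alpha+Z(y-K_\beta\alpha)$ then contracts the error in $\|\cdot\|_{K_\beta}$ by the factor $1-1/\xi$. Hence $O(\xi L)$ steps, each accurate to $O(L+\log\xi)$ bits, solve the instance.

Let the sets $\Omega_U$ cover the data, and let $Z$ be the sum of the inverses of the principal submatrices of $K_\beta$ on these sets, each extended by zeros. The additive Schwarz identity \cite[Chapter 2]{tw} states that
\begin{equation}\label{eq:schwarz}
v^TZ^{-1}v=\min\Big\{\sum_U\|v_U\|_{K_\beta}^2:\ v=\sum_Uv_U,\ v_U\text{ supported in }\Omega_U\Big\}.
\end{equation}

\section{Description of the construction}
A polynomial of degree $r$ has vanishing finite differences of order $r+1$. If it is forced to vanish at most lattice points, these identities become sparse linear equations in its remaining values. The construction arranges for these equations to be the given system, and then makes the regression reveal such a polynomial. Algorithm~\ref{alg} summarizes the steps.

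\subsection{A system of zeros and ones}\label{sec:normal}
We compute $\bar v\mapsto A\bar v$ by a straight-line program. Its steps have the form $v_a=-v_{a'}$ or $v_a=-(v_{a'}+v_{a''})$ with $a'\ne a''$, and each variable is used at most twice. Chains of negations supply copies of a variable with either sign, and adding two copies doubles it. For each nonzero $A_{ij}$ we form the multiples $\pm2^l\bar v_j$ that occur in the binary expansion of $A_{ij}\bar v_j$. We then add them along the row and discard unused variables.

Each step is an equation with unit coefficients and right-hand side zero. Each output gives one more equation, which sets it to $\bar b_i$ and counts as a use. The result is a square system $Mv=b$, where $M$ is a $0/1$ matrix with at most three ones in each row and column.

\subsection{Incidence systems}
\begin{definition}
Let $r\ge1$, and let $V,E\subset\{0,\dots,Q\}^D$ be nonempty, with $|t|=r$ on $V$ and $|x|=r+1$ on $E$. The incidence system with right-hand side $c\in\R^E$ is $Hu=c$, that is,
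\[
\sum_{t\in V,\ t\le x}u_t=c_x\qquad(x\in E).
\]
Its closure is $\Gamma=\{t\in\N^D:t\le x\text{ for some }x\in V\cup E\}$. It has weight $w$ if each point of $V\cup E$ has at most $w/Q$ nonzero coordinates. In particular $w\ge r+1$.
\end{definition}
We turn $Mv=b$ into an incidence system in two ways. The first has low dimension and the second has low weight. Let $m,q\ge3$, and index the rows and columns of $M$ by elements of $[q]^{m-1}$. An entry $M_{ij}=1$ has a rank $k\in[3]$ among the ones of column $j$, and a rank $k'\in[3]$ among the ones of row $i$.

\paragraph{The mesh layout.}
Extend the map $(j,k)\mapsto(i,k')$ to a permutation of $[q]^m$, and factor its matrix as $F_{2m}\cdots F_2$ by Lemma~\ref{lem:benes}. Let $F_1$ copy coordinate $(j,0)$ to the coordinates $(j,k)$ that are in use. Let $F_{2m+1}$ add the coordinates $(i,k')$ that are in use into $(i,0)$. Then $M$ is the submatrix of $F_{2m+1}\cdots F_1$ with rows $(i,0)$ and columns $(j,0)$. Each $F_l$ is a $0/1$ matrix that changes one digit, called $\iota_{2l-1}$, and no digit is changed more than three times.

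Add a spare digit, numbered $0$, and put $\iota_0=\iota_2=\dots=\iota_T=0$, where $T=4m+2$. For $1\le l\le2m+1$ define subsets of $[q]\times[q]^m$ by
\begin{align*}
\mathcal A_{2l-1}&=\{(a_0,a):F_l(a',a)=1,\text{ where $a'$ is $a$ with digit $\iota_{2l-1}$ replaced by $a_0$}\},\\
\mathcal A_{2l}&=\{(a_0,a):a_0=a_{\iota_{2l-1}}\}.
\end{align*}
With the offsets $o_l=2q\sum_{l'<l}e_{\iota_{l'}}$, let $W\subset\N^{m+1}\times\N$ consist of the following points.
\begin{itemize}
\item The \emph{wires} of layer $l$, for $0\le l\le T$. These are the segments $\{(2a+o_l+\tau e_{\iota_l},\,2l):\tau\in[4q]\}$, one for each $a\in[q]^{m+1}$ with $a_{\iota_l}=0$.
\item The \emph{junctions} $(2a+o_l,\,2l-1)$, for $1\le l\le T$ and $a\in\mathcal A_l$.
\end{itemize}
Source $j$ is the first point of wire $(0,j,0)$ in layer $0$. Sink $i$ is the last point of wire $(0,i,0)$ in layer $T$. On $W$, the coordinates $1,\dots,m$ are below $8q$, coordinate $0$ is below $2q(2m+3)$, and the height is at most $8m+4$. So $|z|\le r:=20mq$ on $W$. Put
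\[
V=\{(z,r-|z|):z\in W\text{ not a sink}\},\qquad E=\{(z,r+1-|z|):z\in W\text{ not a source}\}.
\]
The right-hand side is $(-1)^{|z|+1}b_i$ if $z$ is sink $i$, and zero elsewhere.

Three coordinates are long: coordinate $0$, the height, and the one just appended. They are at most $21mq$. Given $\eps\in(0,1)$, put $Q=\lceil21q/\eps\rceil$ and \emph{fold} each of them into $\lceil\eps m\rceil$ coordinates, writing an integer as $(Q,\dots,Q,\text{remainder},0,\dots,0)$. Folding preserves $|x|$, and $t\le x$ holds after it exactly when it held before. So it does not change $H$.

\paragraph{The word layout.}
Here $Q=1$, $r=2m+1$, and points are sets of tokens. A token is a pair (position, letter). We pad row and column indices to $m$ digits.

Column $j$ receives tokens at the positions $-r,\dots,-1$, the last $m$ of which spell $j$. Row $i$ receives tokens at the positions $1,\dots,r+1$, the first $m$ of which spell $i$. All their other letters are $0$. The \emph{word} of an entry $M_{ij}=1$ lists the tokens of column $j$, then the central token $(0,(k,k'))$, and then the tokens of row $i$ with position $m+1+k'$ omitted. It has length $2r+1$.

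Let $t_0,\dots,t_{r+1}$ be the successive windows of length $r$ in this word. The set $V$ consists of all these windows, over all entries. The set $E$ consists of all the unions $t_{l-1}\cup t_l$, with right-hand side $0$, and of the token set of each row $i$, with right-hand side $b_i$.

\subsection{The dataset}\label{sec:data}
It remains to make the regression act like a polynomial of degree $r$. Shrinking the data would do this, but separating degree $r$ from degree $r+1$ by a factor $N$ would require $\beta\le N^{-r}$. That is too small to reach the threshold. Instead we replace each lattice point by samples along a ray, from which each homogeneous part of $f$ can be read separately.

Take an incidence system of weight $w$, a radius $\rho\ge1$ and an integer $B\ge1$. Put
\[
\Lambda=B+w\log(2+w/\rho^2),\qquad\theta=\min\{1,\rho^2/(2w)\}.
\]
Choose powers of two with $\lambda_0^2\in(\theta w/4,\theta w]$ and $\lambda_1^2\in(\theta/(4Q),\theta/Q]$. For $x\in\Gamma$ let
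\[
\zeta(x)=(\lambda_0,\lambda_1x)\in\R^{D+1},\qquad\nu(x)=x!/Q^{|x|}.
\]
Since $\|x\|^2\le Q|x|\le Qw$, and $1\le Q^l/l!\le e^Q$ for $l\le Q$, we have
\begin{equation}\label{eq:sizes}
\|\zeta(x)\|^2\le\min\{2w,\rho^2\},\qquad e^{-w}\le\nu(x)\le1.
\end{equation}
Let $J$ be a power of two in $[C_0\Lambda,2C_0\Lambda]$, where $C_0$ is a large absolute constant. Put $\tau_j=j/J$ for $0\le j\le J$, and $\beta=2^{-16J}$.

The data points are $\tau_j\zeta(x)$ for $x\in\Gamma\setminus V$. The label is $0$ if $x\notin E$, and it is
\begin{equation}\label{eq:label}
e^{-\|\tau_j\zeta(x)\|^2/2}\,\tau_j^r\,2^{-B}\nu(x)c_x\qquad\text{if }x\in E.
\end{equation}
The labels are rounded so that the squares of the rounding errors sum to at most $\beta$. Any number of copies of the origin, with label $0$, may be added. The points $\tau_j\zeta(t)$ with $t\in V$ are the test points.

Let $\ell_j$ be the coefficient of $\tau^r$ in the $j$th Lagrange basis polynomial for the nodes $\tau_0,\dots,\tau_J$. For $f\in\mathcal H$, $x\in\Gamma$ and $t\in V$ define
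\begin{equation}\label{eq:decode}
\Phi_x(f)=\sum_{j=0}^J\ell_j\,e^{\|\tau_j\zeta(x)\|^2/2}f(\tau_j\zeta(x)),\qquad\hat u_t=\frac{2^BQ}{\nu(t)}\,\Phi_t(f).
\end{equation}

\begin{algorithm}[h]
\caption{\textsf{SolveByKRR}: Solves a sparse system with one call to Gaussian KRR}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A $\gamma$-bounded system $A\bar v=\bar b$ and parameters $d,L,\rho$.
\State \textbf{Output:} An approximation to $A^{-1}\bar b$.
\State Form the system $Mv=b$ of Section~\ref{sec:normal}.
\State Form $Hu=c$ by the mesh layout if $d\le p$, and by the word layout otherwise.
\State Build the dataset of Section~\ref{sec:data} and solve the regression problem.
\State Predict at the test points with one Gauss transform, and compute $\hat u$ by Eq.~\ref{eq:decode}.
\State Return the entries of $\hat u$ that carry the inputs $\bar v_j$, with their signs corrected.
\end{algorithmic}
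\end{algorithm}

\section{Theoretical Analysis}
Three lemmas justify the three steps of the construction. Theorem~\ref{th:main} combines them, Theorem~\ref{th:upper} gives the upper bound, and the corollaries derive the thresholds.

\begin{lemma}\label{lem:normal}
For a $\gamma$-bounded system, $M$ has order $O(N\log N)$, and $Mv=b$ has a solution with $\|v\|_\infty\le N^{O(1)}$. If $\|M\hat v-b\|_\infty\le\Delta$, then the input coordinates of $\hat v$ are within $N^{O(1)}\Delta$ of $A^{-1}\bar b$. The constants depend only on $\gamma$.
\end{lemma}
\begin{proof}
Each nonzero of $A$ needs $O(\log N)$ steps. The program has exactly $|A_{ij}|$ paths from input $j$ to output $i$, and each variable lies on such a path. So at most $N^{\gamma+1}$ paths lead from the inputs to any one variable, or from any one variable to a given output. The first bound controls the values of the program at $A^{-1}\bar b$. The second shows that the residuals of all the equations change an output by at most $N^{O(1)}\Delta$. Multiplying by $A^{-1}$ completes the proof.
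\end{proof}

\begin{lemma}\label{lem:layout}
For every $\eps\in(0,1)$ there is an integer $m_0$ such that the following holds for $m,q\ge m_0$. The mesh layout has $D\le m_0m$ and weight $w\le m_0mq$. The word layout has $D\le m_0mq$ and weight $w\le m_0m$. In both layouts:
\begin{enumerate}
\item A solution $v$ of $Mv=b$ gives a solution of $Hu=c$ with $\|u\|_\infty\le3\|v\|_\infty$. For every $\hat u$, a fixed signed subvector $\hat v$ of $\hat u$ satisfies $\|M\hat v-b\|_\infty\le3|E|\,\|H\hat u-c\|_\infty$.
\item The size of $\Gamma$ and the time needed to construct it are at most $q^{(1+O(\eps))m}$. So is the number of arithmetic operations needed to multiply by $(e^{s\,x\cdot x'})_{x,x'\in\Gamma}$, for any real $s$. The constant in $O(\eps)$ is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Mesh layout.} Draw an arc from $z-e_i$ to $z$ whenever both lie in $W$. Two wires of one layer differ by at least $2$ in a transverse coordinate, and two junctions of one height differ by at least $2$ in some coordinate. So the only arcs run along wires, into junctions from below, and out of junctions upward.

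The junction of $a\in\mathcal A_l$ leaves a wire of layer $l-1$ at position $2q+2a_{\iota_{l-1}}\ge2q$. It enters a wire of layer $l$ at position $2a_{\iota_l}<2q$. Thus on each wire all arrivals precede all departures. By the definition of $\mathcal A_{2l-1}$ and $\mathcal A_{2l}$, the number of ways to pass from wire $a$ of layer $2l-2$ to wire $a'$ of layer $2l$ is $F_l(a',a)$. The number of paths from source $j$ to sink $i$ is therefore $M_{ij}$. A wire has at most three departures in layer $0$ and at most one in later layers, so at most three paths lead from any point to the sinks.

We have $(z',r-|z'|)\le(z,r+1-|z|)$ exactly when $z'=z$ or $z'=z-e_i$ for some $i$. Put $\phi(z)=(-1)^{|z|}u_{(z,r-|z|)}$. The equation at a point $z$ that is neither a source nor a sink says that $\phi(z)$ is the sum of $\phi$ over the predecessors of $z$. The equation at sink $i$ says that this sum is $b_i$. Hence $Hu=c$ says that the values $v_j$ of $\phi$ at the sources propagate along the paths and satisfy $Mv=b$. Each $\phi(z)$ is a sum of at most three $v_j$, and each residual reaches a sink at most three times. This proves (1).

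After folding, $D=m+3\lceil\eps m\rceil\le4m$, and we take $w=DQ\le88mq/\eps$. On the whole cube $\{0,\dots,Q\}^D$, the matrix in (2) is a Kronecker product. It can be applied in $O(D(Q+1)^{D+1})$ operations. This is $q^{(1+O(\eps))m}$ as soon as $q^\eps\ge23/\eps$ and $m\ge4/\eps$.

\emph{Word layout.} A window $t_l$ with $1\le l\le r$ contains the central token and $2m$ others, so it contains the $m$ tokens next to the center on at least one side. It therefore determines $(j,k)$ or $(i,k')$, hence the entry, and then also $l$. The same holds for the unions $t_{l-1}\cup t_l$. The window $t_0$ is the token set of column $j$, and $t_{r+1}$ determines $(i,k')$.

Suppose that $t\in V$ is contained in $t_{l-1}\cup t_l$. If $t$ contains the central token, it is a window of the same word, so it is $t_{l-1}$ or $t_l$. Otherwise all its positions have one sign, which forces $l=1$ and $t=t_0$, or $l=r+1$ and $t=t_{r+1}$. The equation is thus $u_{t_{l-1}}+u_{t_l}=0$. Since $r+1$ is even, these equations give $u_{t_{r+1}}=u_{t_0}=:v_j$. The token set of row $i$ contains exactly the windows $t_{r+1}$ of the entries of that row. Its equation is therefore $(Mv)_i=b_i$, and at most $3(r+1)+1\le3|E|$ residuals enter it. This proves (1).

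Here $w=2m+2$, $D\le(4m+3)q+9$ and $|\Gamma|\le2^{r+1}|V\cup E|=O(m4^mq^m)$. The identity
\[
e^{s|x\cap x'|}=\sum_{t\subseteq x\cap x'}(e^s-1)^{|t|}
\]
lets us multiply in two passes over the pairs $t\subseteq x\in\Gamma$. This takes $O(2^r|\Gamma|)=O(m16^mq^m)$ operations, which proves (2) for large $m_0$.
\end{proof}

\begin{lemma}\label{lem:rays}
Suppose that $|\Gamma|\le2^B$, $\|c\|_\infty\le2^B$, and $Hu=c$ has a solution with $\|u\|_1\le2^B$. Then the dataset of Section~\ref{sec:data} lies in the ball of radius $\rho$, has labels in $[-1,1]$, and uses numbers with $O(\Lambda)$ bits. If $\Psi(f)\le2^B(\min\Psi+\beta)$, then $\|H\hat u-c\|_\infty\le2^{-B}$.
\end{lemma}
\begin{proof}
The first statement follows from Eqs.~\ref{eq:sizes} and \ref{eq:label}.

\emph{A function that fits the data.} For $t\in V$ consider the homogeneous polynomial of degree $r$
\[
\pi_t(z_0,z)=\prod_{i=1}^D\prod_{l=0}^{t_i-1}\Big(\frac{z_i}{\lambda_1Q}-\frac lQ\cdot\frac{z_0}{\lambda_0}\Big).
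\]
Its value at $\zeta(x)$ is $Q^{-r}x!/(x-t)!$ if $t\le x$, and $0$ otherwise. Put $g^*=2^{-B}Q^{-1}\sum_tu_t\pi_t$. Then $g^*(\zeta(x))=2^{-B}\nu(x)c_x$ for $x\in E$, and $g^*(\zeta(x))=0$ for $x\in\Gamma\setminus(V\cup E)$. By homogeneity, $e^{-\|z\|^2/2}g^*$ takes the unrounded label at every data point.

Expanding $\pi_t$ gives at most $2^r$ terms. Each is a coefficient in $[-1,1]$ times a monomial $(z_0/\lambda_0)^{\mu_0}\prod_i(z_i/(\lambda_1Q))^{\mu_i}$ of degree $r$, with $\mu_0\le w$ and $\mu_i\le Q$. The squared norm of this monomial is at most
\[
(w/\lambda_0^2)^{\mu_0}\prod_i(\lambda_1^2Q)^{-\mu_i}\le(4/\theta)^r .
\]
Hence $\|g^*\|\le(4/\sqrt\theta)^r$ and $\min\Psi\le\beta+\beta\|g^*\|^2$. It follows that
\[
\Psi(f)\le\beta S^2,\qquad\text{where }S=2^{B+1}(4/\sqrt\theta)^r=2^{O(\Lambda)}.
\]
So $\|f\|\le S$, and $f$ is within $2\sqrt\beta S$ of every unrounded label.

\emph{Isolating degree $r$.} The $j$th Lagrange polynomial is $\prod_{i\ne j}(J\tau-i)/(j-i)$. Its coefficients have absolute sum at most $(2J)^J/(j!(J-j)!)$, so
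\[
\sum_j|\ell_j|\le(4J)^J/J!\le(4e)^J .
\]
For $0\le l\le J$, the sum $\sum_j\ell_j\tau_j^l$ is $1$ if $l=r$ and $0$ otherwise. Write $f=e^{-\|z\|^2/2}\sum_lg_l$, and take $C_0\ge512e^3$. By Eqs.~\ref{eq:gl} and \ref{eq:sizes}, every $x\in\Gamma$ satisfies
\begin{equation}\label{eq:iso}
|\Phi_x(f)-g_r(\zeta(x))|\le(4e)^JS\sum_{l>J}(2ew/l)^{l/2}\le(4e)^JS\sum_{l>J}(16e)^{-l}\le4^{-J}S.
\end{equation}
For $x\notin V$, applying $\Phi_x$ to the unrounded labels gives $g^*(\zeta(x))$. Therefore
\begin{equation}\label{eq:fit}
|\Phi_x(f)-g^*(\zeta(x))|\le(4e)^Je^w\cdot2\sqrt\beta S\le4^{-J}S.
\end{equation}
Define $\phi(x)=\Phi_x(f)$ on $V$, and $\phi(x)=g^*(\zeta(x))$ on $\Gamma\setminus V$. By Eqs.~\ref{eq:iso} and \ref{eq:fit}, $\phi$ is within $2\cdot4^{-J}S$ of $g_r\circ\zeta$ on all of $\Gamma$.

\emph{The equations.} The polynomial $g_r\circ\zeta$ has degree at most $r$. So for $x\in E$,
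\[
\sum_{t\le x}(-1)^{|x|-|t|}\binom xt\,g_r(\zeta(t))=0 .
\]
The binomial coefficients in this sum add up to $2^{r+1}$, and $\phi$ vanishes outside $V\cup E$. Hence
\[
\Big|\phi(x)-\sum_{t\in V,\ t\le x}\frac{x!}{t!}\,\phi(t)\Big|\le2^{r+2}4^{-J}S.
\]
Here $\phi(x)=2^{-B}\nu(x)c_x$ and $(x!/t!)\phi(t)=2^{-B}\nu(x)\hat u_t$. This gives
\[
|c_x-(H\hat u)_x|\le2^Be^w2^{r+2}4^{-J}S=2^{O(\Lambda)-2J},
\]
which is at most $2^{-B}$ when $C_0$ is large.
\end{proof}

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ and $\gamma\ge1$ there is a constant $C$ with the following property. Take a $\gamma$-bounded system with $N\ge C$ nonzeros, put $n=\lceil N^{1+\eps}\rceil$, and suppose that
\[
d\ge C,\qquad L\ge C\log N,\qquad\rho\ge1,\qquad R(d,L,\rho)\ge N^C .
\]
Then an instance with parameters $(n,d',L',\rho)$, where $d'\le d$ and $L'\le L$, can be constructed in $O(n^{1+\eps})$ bit operations, such that:
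\begin{enumerate}
\item A Gauss transform on its data and test points takes $O(n)$ arithmetic operations.
\item A solution of the instance yields a solution of the system in $O(n^{1+\eps})$ bit operations.
\item The test predictions of any $f\in\mathcal H$ with $\Psi(f)\le N^\gamma(\min\Psi+\beta)$ also yield a solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eps'$ be a small absolute multiple of $\eps$. Take $m_0$ from Lemma~\ref{lem:layout} for $\eps'$, enlarged so that $m_0\ge2^{1/\eps'}$. Let $\kappa=2C_1m_0$, where $C_1$ is a large absolute constant. By Lemma~\ref{lem:normal}, the order of $M$ is at most some $P=\Theta(N\log N)$, and we may assume $P\le N^2$.

\emph{Choice of $m$ and $q$.} Let $s_1=\min\{d,p\}$ and $s_2=\max\{d,p\}$. Since $p\ge L/\log(2+L)$, both are large when $C$ is. Put
\[
m_1=1+\lfloor\log P/\log m_0\rfloor,\qquad m=\min\{m_1,\lfloor s_1/\kappa\rfloor\},\qquad q=\lceil P^{1/(m-1)}\rceil .
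\]
Then $m,q\ge m_0$, $q^{m-1}\ge P$ and $\kappa m\le s_1$. We claim that $\kappa mq\le s_2$.

If $m=m_1$, then $q\le m_0^2$. The claim follows because $2s_2\ge\log R\ge\frac C2\log P$.

If $m<m_1$, then $s_1\le2\kappa\log P$, so $P^{1/s_1}\ge2^{1/(2\kappa)}$. From $(2es_2/s_1)^{s_1}\ge R\ge P^{C/2}$ we obtain, for large $C$,
\[
s_2/s_1\ge P^{C/(2s_1)}/(2e)\ge2P^{2\kappa/s_1}\ge q,
\]
where the last step uses $m-1\ge s_1/(2\kappa)$. This proves the claim.

\emph{Dimension and precision.} Use the mesh layout if $d\le p$, and the word layout otherwise. In both cases Lemma~\ref{lem:layout} gives $D+1\le d$ and $w\le p/(2C_1)$. Consequently $w\log(2+w/\rho^2)\le L/C_1$.

The choice of $q$ gives $q^m\le P^{1+O(\eps')}$ and $mq\le P^{O(\eps')}$. By Lemmas~\ref{lem:normal} and \ref{lem:layout}, some $B=O(\log N)$, with a constant depending on $\gamma$, has the following properties. The hypotheses of Lemma~\ref{lem:rays} hold, $2^B\ge n+N^\gamma$, and a residual of $2^{1-B}$ in $Hu=c$ solves the original system.

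The instance then needs $L'=O(\Lambda)$ bits. This is at most $L$ if $C_1$, and then $C$, are large. Statement (3) now follows from Lemma~\ref{lem:rays}. We choose $L'$ so that $2n^22^{-2L'}\le\beta$. By Eq.~\ref{eq:excess}, every solution of the instance then satisfies the condition in (3).

\emph{Size and cost.} The numbers $D$, $\Lambda$ and $J$ are at most $P^{O(\eps')}$. There are at most $(J+1)|\Gamma|\le P^{1+O(\eps')}\le n$ data and test points. We add copies of the origin until there are exactly $n$ data points.

For fixed $j$ and $j'$, the kernel between $\tau_j\zeta(x)$ and $\tau_{j'}\zeta(x')$ is a diagonal scaling of $(e^{s\,x\cdot x'})$, with $s=\tau_j\tau_{j'}\lambda_1^2$. By Lemma~\ref{lem:layout}, all these blocks can be applied in $(J+1)^2P^{1+O(\eps')}\le n$ operations. The copies of the origin are handled by summing their weights. This proves (1).

Since $0\le s\le1/Q$, these products amplify rounding errors by at most $2^{O(\Lambda)}$, and so does Eq.~\ref{eq:decode}. Thus $O(\Lambda)$ bits suffice to compute $\hat u$ from $\hat\alpha$ with a residual of at most $2^{1-B}$. The bit cost of the construction and of the decoding is $n(D\Lambda)^{O(1)}\le O(n^{1+\eps})$, which proves (2).
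\end{proof}

\subsection{A Matching Upper Bound}
\begin{theorem}\label{th:upper}
Every instance with parameters $(n,d,L,\rho)$, $1\le\rho\le\infty$, can be solved in $nR^{O(1)}$ bit operations. The constant in the exponent is absolute.
\end{theorem}
\begin{proof}
Since $R>\max\{d,p\}$, factors polynomial in $d$ and $L$ are absorbed in $R^{O(1)}$.

\emph{Case $\rho^2\le L$.} This is the method of Taylor features \cite{yang,cks}. With $a=L/\rho^2\ge1$ we have $p/\rho^2\ge a/\log(2+a)\ge\frac13\sqrt{2+a}$. So Eq.~\ref{eq:taylor} with $l=20p$ has error at most $(2+a)^{-10p}\le2^{-10L}$. Replacing $K$ by $\tilde K$ changes the solution by at most $\beta^{-2}n2^{-10L}\|y\|\le2^{-6L}$. The rank is at most
\[
\binom{d+20p}{d}=\prod_{i=1}^d\Big(1+\frac{20p}{i}\Big)\le R^{20}.
\]
The Woodbury identity solves the new system in $nR^{O(1)}$ operations. Its condition number is $2^{O(L)}$, so $O(L+\log R)$ bits suffice.

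\emph{Case $\rho^2>L$ and $d>L$.} Here $p\ge L/2$, so $R\ge2^{L/2}\ge\sqrt n$. Gaussian elimination is then fast enough.

\emph{Case $\rho^2>L$ and $d\le L$.} Again $p\ge L/2$, so $(2+L/d)^{O(d)}\le R^{O(1)}$. Choose a power of two $s$ with $L/d\le s^2\le4L/d$, and tile $\R^d$ by cubes $U$ of side $s$. Put $t=C_2s\sqrt L$, with $C_2$ a large constant. Let $\Omega_U$ be the set of data points whose cube has its center within distance $t$ of the center of $U$. By comparing volumes, a ball of radius $3t$ contains at most $G=(O(\sqrt{L/d}))^d$ centers. In particular $\sum_U|\Omega_U|\le nG$. We show that the matrix $Z$ of Eq.~\ref{eq:schwarz} satisfies
\begin{equation}\label{eq:Z}
e^{-O(d)}K_\beta^{-1}\preceq Z\preceq2G\,K_\beta^{-1}.
\end{equation}

For the right inequality, take vectors $v_U$ supported in $\Omega_U$ and expand $\|\sum_Uv_U\|_{K_\beta}^2$. Pairs of cubes with centers within $3t$ contribute at most $G\sum_U\|v_U\|_{K_\beta}^2$. For any other pair the points are at least $t-s\sqrt d$ apart, so the kernel entries are below $2^{-10L}$. These pairs contribute at most $2^{-10L}nG\sum_U\|v_U\|^2\le G\sum_U\|v_U\|_{K_\beta}^2$.

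For the left inequality, let $\varphi$ be the density of $\mathcal N(0,s^2I)$, and put $\chi_U(x)=\int_U\varphi(z-x)\,dz$. These functions sum to one. By the Cauchy--Schwarz inequality, with products taken entrywise on the data,
\[
\sum_U\|\chi_Uv\|_{K_\beta}^2\le s^d\int_{\R^d}\|\varphi(z-\cdot)v\|_{K_\beta}^2\,dz=(4\pi)^{-d/2}\,v^T(K'+\beta I)v,
\]
where $K'_{ij}=e^{-(1+\eta)\|x_i-x_j\|^2/2}$ and $\eta=1/(2s^2)\le d/(2L)$.

The forms $v^TKv$ and $v^TK'v$ are the means of $|\sum_jv_je^{i\omega\cdot x_j}|^2$ under $\mathcal N(0,I)$ and $\mathcal N(0,(1+\eta)I)$, respectively. On $\|\omega\|^2\le C_2L$, the second density is at most $e^{\eta\|\omega\|^2/2}=e^{O(d)}$ times the first. Since $d\le L$, the complement has probability at most $2^{-2L}$. It therefore contributes at most $n2^{-2L}\|v\|^2\le\beta\|v\|^2$. Hence $\sum_U\|\chi_Uv\|_{K_\beta}^2\le e^{O(d)}\|v\|_{K_\beta}^2$.

For each data point $x$, the total of $\chi_U(x)$ over the cubes with $x\notin\Omega_U$ is a Gaussian tail probability, and is below $2^{-10L}$. Move this mass to the cube that contains $x$. The squared $K_\beta$-norms of the changes sum to at most $4(n+1)2^{-20L}\|v\|^2\le\|v\|_{K_\beta}^2$. The new splitting of $v$ is admissible in Eq.~\ref{eq:schwarz}, and Eq.~\ref{eq:Z} follows.

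Each $\Omega_U$ lies in a ball of squared radius $O(L^2/d)$. Centered in this ball, Eq.~\ref{eq:taylor} with $l=O(L^2/d)$ is accurate to any required $O(L)$ bits, and has rank $(2+L/d)^{O(d)}$. This applies $Z$ in $nR^{O(1)}$ operations. It also applies $K$: for the targets in $U$ we expand the sources in $\Omega_U$, and the other sources are negligible for large $C_2$. Finally, $Z/(2G)$ is an $R^{O(1)}$-preconditioner, so the iteration of Section~\ref{sec:iter} completes the proof.
\end{proof}

\subsection{Thresholds and Preconditioners}
Call a class of instances \emph{hard} if an $O(n^a)$ algorithm for it, with $a\ge1$, implies $\sigma\le a$. This must hold even if the algorithm is only required to work on instances that come with an $O(n)$ Gauss transform. When the precision is given as $O(L)$, the class allows every constant factor, and the algorithm may depend on that factor. The same convention applies to the exponent in $(\log n)^{O(1)}$.

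\begin{corollary}\label{cor:threshold}
Let $d$, $L\ge\log n$ and $\rho\ge1$ be efficiently computable functions of $n$, with $d,L\le n^{o(1)}$. Consider the instances of dimension $d$, radius $\rho$ and precision $O(L)$.
\begin{enumerate}
\item If $R=n^{o(1)}$, they can be solved in $n^{1+o(1)}$ bit operations.
\item If $R=n^{\omega(1)}$, they are hard.
\end{enumerate}
Moreover, all the entries of Table~\ref{tab} hold.
\end{corollary}
\begin{proof}
For an integer $\kappa\ge1$ we have $R(d,L,\rho)\le R(d,\kappa L,\rho)\le R(d,L,\rho)^\kappa$. So (1) follows from Theorem~\ref{th:upper}.

In (2), the bound $R\le(p+1)^d$ forces $d\to\infty$. For any $\eps$ and $\gamma$, Theorem~\ref{th:main} then applies with precision $\kappa L$ for a large $\kappa$. We pad its points with zero coordinates. An $O(n^a)$ algorithm gives $\sigma\le(1+\eps)\max\{a,1+\eps\}$, and $\eps$ is arbitrary.

For the table, use $s_1\log(s_2/s_1)\le\log R\le s_1\log(2es_2/s_1)$, where $s_1=\min\{d,p\}$ and $s_2=\max\{d,p\}$. The upper estimate gives $R=n^{o(1)}$ in the third column. For the last column, let $n$ be large.
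\begin{itemize}
\item In the first row, $L=\kappa\log n$ gives $p\ge\kappa\log n/\log(2+\kappa)$. So $\log R\ge\delta\log n\cdot\log\frac{\kappa}{2\delta\log(2+\kappa)}$ for large $\kappa$.
\item In the second row, $L=\kappa\log n$ gives $p\sim\kappa\log n/\log\log n$. So $\log R\ge\frac12\kappa\delta\log n$.
\item In the third row, $L=(\log n)^\kappa$ gives $\log R\ge\delta(\kappa-2)\log n$.
\end{itemize}
In each row, a large $\kappa$ meets the hypotheses of Theorem~\ref{th:main}.
\end{proof}

\begin{corollary}
In each fixed dimension $d$, every instance can be solved in $nL^{O(d)}$ bit operations. Conversely, let $1\le a<\sigma$. Suppose that for every $d$ the instances with $\rho=1$ and an $O(n)$ Gauss transform can be solved in $O_d(n^aL^{b(d)})$ bit operations. Then $b(d)=\Omega(d)$.
\end{corollary}
\begin{proof}
The first statement follows from $R\le(p+1)^d$. For the second, choose $\eps$ and $\sigma'$ with $(1+\eps)\max\{a,1+\eps\}<\sigma'<\sigma$. Choose $\gamma$ such that $\gamma$-bounded systems cannot be solved in $O(N^{\sigma'})$ bit operations, and let $C$ be given by Theorem~\ref{th:main}. For fixed $d\ge C$ and $L=\lceil N^{(C+1)/d}\rceil$, we have $R\ge(p/d)^d\ge N^C$ for large $N$. The theorem then forces $(1+\eps)a+(C+1)b(d)/d\ge\sigma'$.
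\end{proof}

\begin{corollary}
Consider any of the hard classes in Corollary~\ref{cor:threshold}. Suppose that each of its instances with an $O(n)$ Gauss transform has a $\xi$-preconditioner that can be built, and applied to $O(L+\log\xi)$ bits, in $T\ge n$ bit operations. If $T\xi=O(n^a)$, then $\sigma\le a$.
\end{corollary}
\begin{proof}
The iteration of Section~\ref{sec:iter} solves the instance in $T\xi n^{o(1)}$ bit operations.
\end{proof}

\begin{rem}
The last corollary assumes nothing about the form of the preconditioner. It covers every choice of anchor points, as well as preconditioners of full rank. If $\sigma>1$, none of them achieves both almost linear cost and condition number $n^{o(1)}$ throughout a hard class.
\end{rem}

\section{Conclusions}
Assuming that sparse linear systems have no almost linear solver, the range in which Gaussian KRR takes almost linear time is determined by the number $R$ of Eq.~\ref{eq:R}. When $R=n^{o(1)}$, a fast transform and a fast preconditioner exist for every dataset. When $R=n^{\omega(1)}$, a linear time transform is not enough, because the dataset can encode an arbitrary polynomially conditioned sparse system. The second obstacle to the approach of \cite{shabat} in high dimension, the cost of the preconditioner, therefore remains even if the first one is removed.

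The lower bounds are conditional and concern the worst case. The constant $C$ in Theorem~\ref{th:main} is large, so the hard instances have ridge parameters far below those in the experiments of \cite{shabat}. The exact exponent of the problem when $R$ is a small power of $n$ remains open.

\end{document}
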